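# Minimax Rates for Sparse Regression on Many Small Sites with Heterogeneous Pervasive Hidden Confounders

Claude

*Autonomous unpublished manuscript*

**Abstract:** Spectral deconfounding of multi-site data requires each site to hold more records than hidden confounders. We determine what can be achieved without this requirement. There are $K\to\infty$ sites, each with $n\ge2$ records and $q$ pervasive confounders whose loadings and sub-Gaussian distribution are specific to the site. The errors are Gaussian, $n$, $q$ and the sparsity are bounded, and the number of predictors satisfies $p\ge K^{1+\gamma}$ and $\log p=K^{o(1)}$. If $n>q$, the minimax $\ell_2$ rate is $(\log p/K)^{1/2}$. If $n\le q$ and the average idiosyncratic variance of the predictors is known at each site, the rate is $(\log p/K)^{2/(q-n+5)}$. If $n\le q$, this variance is unknown and site-specific, and the loadings may be random, the rate is $1/\log K$. The upper bounds are attained by weighted lasso estimators that favor sites whose confounders happen to be nearly collinear. The lower bounds match up to constants, and they hold for procedures that see all records together with their site labels.

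*Key words and phrases:* Hidden confounding, incidental parameters, minimax lower bound, multi-site data, spectral transformation.

## 1. Introduction

High-dimensional observational data are often assembled from many clinics, laboratories or processing batches. Each source brings unmeasured factors that act on most predictors and on the response. The finer the level at which these factors are allowed to differ, the fewer records share the same confounding structure. A large study may therefore consist of very many sites, none of which has enough records to estimate its own confounders.

For a single site, Ćevid et al. (2020) remove pervasive confounding by shrinking the leading singular values of the design. Guo et al. (2022) and Sun et al. (2024) add a debiasing step and obtain inference. Li, Huang, Qin and Zhu (2026) extend this approach to sites with heterogeneous confounders. Their asymptotic normality and selection consistency theorems let the site sizes $n_k$ diverge. They also require $(q_k+1)/n_k\le\rho_k<1$, where $q_k$ is the number of confounders and $\rho_k$ is the fraction of singular values shrunk. If $n_k\le q_k$, the confounders typically span the whole sample space of the site, and no nonzero contrast of its records is free of them. It is then unclear whether additional sites help at all.

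A related question arises for panels with *observed* regressors and unit-specific coefficients. Chamberlain (1992) treats panels with more periods than coefficients. When the two numbers are equal, Graham and Powell (2012) estimate the common parameters from units whose design matrix is nearly singular. Sasaki and Ura (2021) and Chen et al. (2026) refine that method under smoothness conditions. Botosaru and Powell (2026) allow fewer periods than coefficients, with moments of the unit-specific coefficients as the target. We borrow the use of nearly singular designs from Graham and Powell. In our problem, however, the relevant design is hidden, and no density or smoothness condition is imposed on it.

We find the minimax rates in the model of Li et al. (2026) when the site sizes, the numbers of confounders and the sparsity are bounded. We take Gaussian errors, $p\ge K^{1+\gamma}$ and $\log p=K^{o(1)}$. The answer depends on the *deficit* $d_k=(q_k-n_k+1)_+$ and on the *noise level*, by which we mean the average idiosyncratic variance of the predictors at a site. For sites with a common deficit $d$ and at least two records, there are three cases:

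1. If $d=0$, the usual lasso rate $(\log p/K)^{1/2}$ is attained. No growth of the site sizes is needed.
2. If $d\ge1$ and the noise levels are known, the rate is $(\log p/K)^{2/(4+d)}$. Each missing record costs as much as one dimension in nonparametric regression with two derivatives.
3. If $d\ge1$, the noise levels are unknown and site-specific, and random loadings are allowed, the rate is $1/\log K$.

To our knowledge, these are the first upper or lower bounds for this model with $n_k\le q_k$. The main difficulty lies in the lower bounds. Records are i.i.d. within a site, so an adversary must choose the loadings without seeing the confounder values. We overcome this with hierarchical priors on the confounder distribution, in which each level cancels the discrepancy left by the level before it. They rest on the known fact that a finite exchangeable law is a signed mixture of i.i.d. laws (Kerns and Székely, 2006; Janson et al., 2016). Rare near-coincidences of design points also govern other minimax problems, such as variance estimation under random design (Shen et al., 2020).

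Section 2 gives the notation and the model. Section 3 describes two estimators, and Section 4 states the bounds. Section 5 concludes. All proofs are in the Supplementary Materials.

## 2. Model and notation

### 2.1 Notation

Write $[p]=\{1,\dots,p\}$ and $x_+=\max(x,0)$, and let $e_j$ be the $j$th standard basis vector. For a matrix $A$, we write $A_{i,\cdot}$ for a row, $A_j$ for a column, $\|A\|$ for the operator norm and $\|A\|_{\max}$ for the largest absolute entry. For vectors, $\|\cdot\|$ is the Euclidean norm. Put $\varsigma(A)=\lambda_{\min}(AA^{\mathrm T})^{1/2}$. A function of a symmetric matrix acts on its eigenvalues. The sub-Gaussian norm is $\|\cdot\|_{\psi_2}$.

The letters $c,C$ denote positive constants that depend only on the quantities fixed in Assumption 3. Statements hold for all large $K$, and limits are uniform over the class of distributions considered.

### 2.2 Model description

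Site $k\in[K]$ observes $X^{(k)}\in\mathbb R^{n_k\times p}$ and $Y^{(k)}\in\mathbb R^{n_k}$, where
$$
Y^{(k)}=X^{(k)}\beta+H^{(k)}\phi^{(k)}+\xi^{(k)},\qquad X^{(k)}=H^{(k)}\Psi^{(k)}+E^{(k)}. \tag{2.1}
$$
The confounder matrix $H^{(k)}\in\mathbb R^{n_k\times q_k}$ is hidden. Only the sparse vector $\beta$ is common to the sites. The rows of $E^{(k)}$ have covariance $\Sigma_k$, and the noise level is $t_k=\operatorname{tr}(\Sigma_k)/p$.

Let $d_k=(q_k-n_k+1)_+$, and define $r>0$ as the solution of
$$
r^2\sum_{k=1}^K r^{d_k/2}=\log p. \tag{2.2}
$$
If all deficits equal $d$, then $r=(\log p/K)^{2/(4+d)}$.

## 3. Deconfounded estimation with small sites

Both estimators have two steps.

**Step 1. Local weighting.** Site $k$ computes $\hat G_k=X^{(k)}X^{(k)\mathrm T}/p$ and converts it into a positive semidefinite weight matrix $W_k$, as described below.

**Step 2. Aggregation.** With $T=\sum_k\operatorname{tr}W_k$, set
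$$
\hat\beta\in\arg\min_{b\in\mathbb R^p}\Big\{\frac1{2T}\sum_{k=1}^K\big\|W_k^{1/2}\big(Y^{(k)}-X^{(k)}b\big)\big\|^2+\lambda\|b\|_1\Big\}. \tag{3.1}
$$
If $T=0$, set $\hat\beta=0$.

### 3.1 Known noise levels

Put $\hat t_k=t_k$ if $d_k\ge1$. If $d_k=0$, put $\hat t_k=\lambda_{\min}(\hat G_k)$, so that such a site need not know its noise level. For a fixed integer $m\ge2$, let
$$
W_k=g(\hat G_k-\hat t_kI),\qquad g=g_1^m,\qquad g_1(x)=\min\{1,(1-x/r)_+\}. \tag{3.2}
$$

**Remark 1.** The trim transform shrinks singular values toward a quantile computed within the site. In contrast, (3.2) uses one absolute threshold for all sites, and it may discard most of them. It retains only contrasts whose confounding is $O(\sqrt r)$ in each predictor and in the response, which gives a bias of order $r$. Site $k$ has such a contrast with probability at least $cr^{d_k/2}$, whatever its confounder distribution. Equation (2.2) balances the bias against the resulting stochastic error.

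### 3.2 Unknown noise levels

An unknown $t_k$ makes it impossible to read near-collinearity off $\hat G_k$. We then use weighted pair differences, in the spirit of Ahn and Powell (1993). With $\iota=(e_1-e_2)/\sqrt2\in\mathbb R^{n_k}$ and $\kappa$ as in Assumption 1, let
$$
W_k=\exp\big(-\tau\,\iota^{\mathrm T}\hat G_k\iota\big)\,\iota\iota^{\mathrm T},\qquad \tau=\frac{\log K}{4\kappa}. \tag{3.3}
$$

**Remark 2.** The weights (3.2) use the deficits, whereas (3.3) uses neither the deficits nor the noise levels. We make no claim about privacy or communication cost.

## 4. Theoretical properties

**Assumption 1.** *The sites are independent. Within a site, $H^{(k)}$, $E^{(k)}$, $\xi^{(k)}$ and the pair $(\Psi^{(k)},\phi^{(k)})$ are mutually independent. The rows of $H^{(k)}$ are i.i.d. with mean zero and identity covariance, and their Euclidean norms have $\psi_2$-norm at most $\kappa$. The rows of $E^{(k)}$ are i.i.d. $\mathcal N(0,\Sigma_k)$, and $\xi^{(k)}\sim\mathcal N(0,\sigma_k^2I)$. The variance $\sigma_k^2$ and the eigenvalues of $\Sigma_k$ lie in $[1/\kappa,\kappa]$.*

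**Assumption 2.** *The loadings $(\Psi^{(k)},\phi^{(k)})$ may be random. The variables $\|\phi^{(k)}\|$ and $\|\Psi^{(k)}_j\|$, $j\in[p]$, have $\psi_2$-norm at most $\kappa$. For a nonrandom $\Lambda_k$ with eigenvalues in $[1/\kappa,\kappa]$,*
$$
\mathsf P\big(\|\Psi^{(k)}\Psi^{(k)\mathrm T}/p-\Lambda_k\|>p^{-1/2}\log p\big)\le p^{-2}.
$$

**Assumption 3.** *We have $2\le n_k\le\bar n$, $1\le q_k\le\bar q$ and $\|\beta\|_0\le s$. As $K\to\infty$, $p\ge K^{1+\gamma}$ and $\log p=K^{o(1)}$. The quantities $\bar n$, $\bar q$, $s\ge1$, $\gamma>0$ and $\kappa$ are fixed, and $\kappa$ exceeds a constant depending only on $\bar q$.*

Given $K$, $p$ and $(n_k,q_k)_{k\in[K]}$, let $\mathcal P$ be the class of models (2.1) that satisfy these assumptions. Let $\mathcal P_{\rm cal}$ be the *calibrated* subclass in which $t_k=1$ whenever $d_k\ge1$. Any known noise level can be made equal to one by rescaling that site's data and enlarging $\kappa$.

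**Remark 3.** Assumption 2 covers nonrandom loadings with bounded columns and singular values of order $\sqrt p$. It also covers the Gaussian loadings used in the simulations of Li et al. (2026). The confounders are therefore fully pervasive, and the lower bounds below are not caused by weak factors, as those of Zhu (2019) are. For such loadings, Assumption 9 of Li et al. (2026) already requires $p\gg\sum_kn_k$. No sparsity is imposed on $\Sigma_k$ or its inverse.

### 4.1 The minimax rate with known noise levels

**Theorem 1.** *Under Assumptions 1–3, use the weights (3.2) with $m=\lfloor2/\gamma\rfloor+2$. There are constants $C_0,C$ such that, with $\lambda=C_0r$,*
$$
\sup_{\mathcal P_{\rm cal}}\mathsf P\big(\|\hat\beta-\beta\|>Cr\big)\to0.
$$

In the lower bounds, the infimum is over all functions $\tilde\beta$ of the complete labeled data.

**Theorem 2.** *Under Assumptions 1–3,*
$$
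\inf_{\tilde\beta}\sup_{\mathcal P_{\rm cal}}\mathsf P\big(\|\tilde\beta-\beta\|_\infty\ge cr\big)\ge\tfrac12 .
$$
*This remains true if $\|\beta\|_0=1$, every $\Sigma_k=I_p$, and the loadings are nonrandom.*

Thus $r$ is the minimax rate over $\mathcal P_{\rm cal}$, including its logarithmic factor, for every configuration of bounded site sizes. If every $d_k=0$, then $\mathcal P_{\rm cal}=\mathcal P$.

### 4.2 The minimax rate with unknown noise levels

**Theorem 3.** *Under Assumptions 1–3, use the weights (3.3). There are constants $C_0,C$ such that, with $\lambda=C_0/\log K$,*
$$
\sup_{\mathcal P}\mathsf P\big(\|\hat\beta-\beta\|>C/\log K\big)\to0.
$$

**Theorem 4.** *Under Assumptions 1–3, suppose that $n_k\le q_k$ for every $k$.*

*(i) We have*
$$
\inf_{\tilde\beta}\sup_{\mathcal P}\mathsf P\big(|\tilde\beta_1-\beta_1|\ge c/\log K\big)\ge\tfrac13 .
$$

*(ii) Replace Assumption 2 by the following condition: the loadings are nonrandom, $\|\phi^{(k)}\|\le\kappa$, $\max_j\|\Psi_j^{(k)}\|\le\kappa\sqrt{\log p}$, and the eigenvalues of $\Psi^{(k)}\Psi^{(k)\mathrm T}/p$ lie in $[1/\kappa,\kappa]$. Then (i) holds with $c/(\log K)^2$ in place of $c/\log K$.*

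*Both bounds hold even if every $\Sigma_k$ is diagonal and it is known that $\beta_j=0$ for $j\ge2$.*

The loading sizes in (ii) are permitted by Assumptions 1 and 3 of Li et al. (2026). So for bounded sites, their requirement of more records than confounders cannot be dropped without losing every polynomial rate.

**Corollary 1.** *Under Assumptions 1–3, let $\beta_{\min}$ be a lower bound on the absolute values of the nonzero coefficients. Over $\mathcal P_{\rm cal}$, uniformly consistent variable selection is possible if $\beta_{\min}\ge Cr$ and impossible if $\beta_{\min}\le cr$. Over $\mathcal P$ with all $n_k\le q_k$, the same holds with $1/\log K$ in place of $r$.*

Table 1 illustrates the results for three confounders per site.

*Table 1: Minimax $\ell_2$ rates when $q_k=3$ and $n_k=n$.*

| Class | $n=2$ | $n=3$ | $n\ge4$ |
|---|---|---|---|
| $\mathcal P_{\rm cal}$ | $(\log p/K)^{1/3}$ | $(\log p/K)^{2/5}$ | $(\log p/K)^{1/2}$ |
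| $\mathcal P$ | $1/\log K$ | $1/\log K$ | $(\log p/K)^{1/2}$ |

## 5. Conclusion

Under Assumptions 1–3, with $n$ records and $q$ confounders at every site, the usual lasso rate is attainable exactly when $n\ge q+1$. Two records per site already give consistency. Between these thresholds, the rate is polynomial in $K$ over the calibrated class and logarithmic over the full class. Knowing one number per site accounts for the whole difference.

Several questions remain open. We obtain rates but not limit distributions, and we do not track the dependence of the constants on $\bar n$, $\bar q$ and $s$. The least favorable confounder distributions are not Gaussian, so faster rates may be possible if Gaussianity is assumed. Finally, we do not determine the exact rate for the nonrandom loadings of Theorem 4(ii).

## Supplementary Materials

We omit the site index when working within one site. "With high probability" means with probability tending to one. We use the Bernstein and Hoeffding inequalities (Vershynin, 2018) and the standard testing bounds of Fano and Le Cam (Tsybakov, 2009).

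### S1. Preliminaries

**Lemma 1.** *Let $2\le n\le q$ and $d=q-n+1$. If $H\in\mathbb R^{n\times q}$ has i.i.d. rows with $\mathsf E\|H_{i,\cdot}\|^2=q$, then $\mathsf P\{\varsigma(H)\le x\}\ge cx^d$ for $0<x\le1$.*

*Proof.* Condition on rows $3,\dots,n$. If they are linearly dependent, then $\varsigma(H)=0$. Otherwise their orthogonal complement has dimension $d+1$. Partition it into $M\le Cx^{-d}$ cones of angular diameter at most $x/\sqrt{2q}$.

Let $p_l$ be the probability that a row has norm at most $\sqrt{2q}$ and projects into cone $l$. Markov's inequality gives $\sum_lp_l\ge1/2$, so $\sum_lp_l^2\ge1/(4M)$. If rows 1 and 2 both have this property for the same $l$, one of them is within distance $x$ of the span of the other $n-1$ rows. Hence $\varsigma(H)\le x$. ∎

Define
$$
\hat\Sigma=\frac1T\sum_kX^{(k)\mathrm T}W_kX^{(k)},\qquad \hat z=\frac1T\sum_kX^{(k)\mathrm T}W_k\big(H^{(k)}\phi^{(k)}+\xi^{(k)}\big).
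$$

**Lemma 2.** *Suppose $\|\hat z\|_\infty\le\lambda/2$ and $\|\hat\Sigma-\bar\Sigma\|_{\max}\le1/(32s\kappa)$ for some $\bar\Sigma\succeq I/\kappa$. Then $\|\hat\beta-\beta\|\le6\kappa\sqrt s\,\lambda$.*

*Proof.* This is the usual lasso argument (Bickel et al., 2009). Let $\Delta=\hat\beta-\beta$ and let $\mathcal A$ be the support of $\beta$. Optimality gives
$$
\Delta^{\mathrm T}\hat\Sigma\Delta\le\lambda(3\|\Delta_{\mathcal A}\|_1-\|\Delta_{\mathcal A^c}\|_1).
$$
Thus $\|\Delta\|_1\le4\sqrt s\|\Delta\|$, and $\|\Delta\|^2/(2\kappa)\le\Delta^{\mathrm T}\hat\Sigma\Delta\le3\lambda\sqrt s\|\Delta\|$. ∎

**A high-probability event.** Put $\ell=\log p$, $\eta=4\ell^3p^{-1/2}$ and
$$
G=H\Lambda H^{\mathrm T},\qquad B=E\Psi^{\mathrm T}/p,\qquad G^\circ=(H\Psi\Psi^{\mathrm T}H^{\mathrm T}+EE^{\mathrm T})/p .
$$
Then $\hat G=G^\circ+HB^{\mathrm T}+BH^{\mathrm T}$. Let $\mathcal E$ be the event that, at every site,

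- $\|H\|$, $\|\phi\|$, $\max_j\|\Psi_j\|$ and $\max_j\|E_j\|$ are at most $\ell$;
- $\|\Psi\Psi^{\mathrm T}/p-\Lambda\|$, $\|B\|$ and $\|EE^{\mathrm T}/p-tI\|$ are at most $\ell p^{-1/2}$.

Given $\Psi$ with $\|\Psi\|^2\le2\kappa p$, the entries of $B$ are Gaussian with variance at most $C/p$. Sub-Gaussian tails and Bernstein's inequality therefore give $\mathsf P(\mathcal E^c)\le CKp^{-2}\to0$. On $\mathcal E$,
$$
\|X_j\|\le2\ell^2,\qquad\|\hat G-G-tI\|\le\eta,\qquad\|G^\circ-G-tI\|\le\eta. \tag{S.1}
$$

For the lower bounds, let $\operatorname{Sym}$ average a signed measure over all permutations of the $n$ records. We use the following form of the polarization identity.

**Lemma 3.** *For probability measures $f_0,f_1,\dots,f_n$,*
$$
\operatorname{Sym}(f_1\otimes\cdots\otimes f_n)=\sum_{I\subseteq[n]}a_If_I^{\otimes n},
$$
*where $f_I=(nf_0+\sum_{i\in I}f_i)/(n+|I|)\ge f_0/2$ and $a_I=(-1)^{n-|I|}(n+|I|)^n/n!$.*

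*Proof.* Expand $(nf_0+\sum_{i\in I}f_i)^{\otimes n}$. A term survives the alternating sum over $I$ only if it contains each of $f_1,\dots,f_n$. ∎

**Standardization.** In the lower bounds, the rows of $H$ follow a law $f$ that need not be centered or isotropic. It is supported in the ball of radius $\sqrt{2q}$ and has second-moment matrix $S_f\succeq I/(24q)$.

To return to Assumption 1, multiply each record by an independent random sign. This randomization of the data cannot make testing easier, and it replaces $f$ by its symmetrization. Then rewrite $(H,\Psi,\phi)$ as $(HS_f^{-1/2},S_f^{1/2}\Psi,S_f^{1/2}\phi)$. The rows now have mean zero and identity covariance, and all bounds change by factors that depend only on $q$.

### S2. Proof of Theorem 1

By (2.2), $K^{-1/2}\le r\le(\ell/K)^{2/(4+\bar q)}$. Hence $\eta/r\le K^{-\gamma/2+o(1)}$. Since $m>2/\gamma$,
$$
\ell^4K^{1/m}\eta/r\to0,\qquad \ell^4r\to0. \tag{S.2}
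$$
Let $t^\circ=t$ if $d\ge1$ and $t^\circ=\lambda_{\min}(G^\circ)$ if $d=0$. Define
$$
\hat A=\hat G-\hat tI,\quad A^\circ=G^\circ-t^\circ I,\qquad W=g(\hat A),\quad W^\circ=g(A^\circ),\quad W^*=g(G).
$$
The matrix $W^*$ depends only on $H$, and $W^\circ$ is unchanged when $E$ is replaced by $-E$. Since $G$ is singular when $d=0$, (S.1) shows that $\hat A$ and $A^\circ$ are within $2\eta$ of $G$ in both cases. The deterministic bounds below hold on $\mathcal E$.

**Step 1: the total weight.** Put $w_k=\|W_k^*\|\le1$ and $T^*=\sum_k\operatorname{tr}W_k^*$. By Lemma 1, $\lambda_{\min}(G_k)\le r/2$ with probability at least $cr^{d_k/2}$; this is trivial if $d_k=0$. On that event $w_k\ge2^{-m}$. Chebyshev's inequality and (2.2) give, with high probability,
$$
T^*\ge\sum_kw_k\ge c\ell/r^2. \tag{S.3}
$$

**Step 2: perturbation of the weights.** If $u$ is a unit eigenvector of $\hat A$, $A^\circ$ or $G$ with eigenvalue $a$, then
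$$
\|H^{\mathrm T}u\|^2\le\kappa\,u^{\mathrm T}Gu\le\kappa(r+a_+). \tag{S.4}
$$
Because $g$ vanishes above $r$, it follows that
$$
\|V^{1/2}H\|^2\le Cr\|V\|\qquad\text{for }V\in\{W^\circ,W^*\}. \tag{S.5}
$$

Let $\omega_k=(w_k^{1/m}+K^{-1/m})^{m-1}$, and note that $\omega_k\le CK^{1/m}(w_k+K^{-1})$. By Weyl's inequality and (S.2), every eigenvalue $a$ of the three matrices satisfies $g_1(a)\le w_k^{1/m}+K^{-1/m}$. For $a<a'$, considering $a'\le2r$ and $a'>2r$ separately gives $g_1(a)-g_1(a')\le3(a'-a)/(r+a'_+)$. Hence any two such eigenvalues satisfy
$$
|g(a)-g(a')|\le\frac{C\omega_k|a-a'|}{r+\max(a,a')_+}. \tag{S.6}
$$
For symmetric $A,A'$ with unit eigenpairs $(a,u)$ and $(a',u')$, we have
$$
u'^{\mathrm T}\{g(A')-g(A)\}u=\frac{g(a')-g(a)}{a'-a}\,u'^{\mathrm T}(A'-A)u, \tag{S.7}
$$
where both sides are zero if $a=a'$. Therefore $\|W-W^*\|+\|W^\circ-W^*\|\le C\omega_k\eta/r$.

Next, $\hat A-A^\circ=HB^{\mathrm T}+BH^{\mathrm T}+(t^\circ-\hat t)I$. When $d=0$, evaluate each of $\hat G$ and $G^\circ$ at the bottom eigenvector of the other. By (S.4), this gives $|\hat t-t^\circ|\le C\eta\sqrt r$. So for eigenpairs of $\hat A$ and $A^\circ$,
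$$
|u'^{\mathrm T}(\hat A-A^\circ)u|\le C\eta\{r+\max(a,a')_+\}^{1/2}.
$$
Combining this with (S.4), (S.6) and (S.7), and summing over the two eigenbases,
$$
\|(W-W^\circ)H\|\le\sum_{u,u'}|u'^{\mathrm T}(W-W^\circ)u|\,\|H^{\mathrm T}u\|\le C\omega_k\eta.
$$
Since $\sum_k\omega_k\le CK^{1/m}T^*$, (S.2) yields
$$
\ell^4\sum_k\Big\{\|W_k-W_k^*\|+\|W_k^\circ-W_k^*\|+r^{-1}\|(W_k-W_k^\circ)H^{(k)}\|\Big\}=o(T^*). \tag{S.8}
$$
In particular, $T/T^*\to1$.

**Step 3: the Gram matrix.** By (S.8), (S.5) and (S.2), uniformly in $j,l$,
$$
\sum_kX_j^{\mathrm T}WX_l=\sum_kE_j^{\mathrm T}W^*E_l+o(T^*).
$$
Given the confounders, the terms on the right are independent, with means $\operatorname{tr}(W_k^*)(\Sigma_k)_{jl}$ and sub-exponential norms at most $Cw_k$. With high probability, Bernstein's inequality bounds all $p^2$ deviations by $C(\sqrt{T^*\ell}+\ell)=o(T^*)$. Thus $\|\hat\Sigma-\bar\Sigma\|_{\max}=o(1)$ for $\bar\Sigma=\sum_k\operatorname{tr}(W_k^*)\Sigma_k/T^*\succeq I/\kappa$.

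**Step 4: the score.** Decompose
$$
T\hat z_j=\sum_kX_j^{\mathrm T}W\xi+\sum_kX_j^{\mathrm T}(W-W^\circ)H\phi+\sum_k\Psi_j^{\mathrm T}H^{\mathrm T}W^\circ H\phi+\sum_kE_j^{\mathrm T}W^\circ H\phi .
$$
The following bounds hold with high probability, simultaneously for all $j$.

- Given the predictors, the first sum is centered Gaussian with variance at most $\kappa T\hat\Sigma_{jj}\le CT^*$. It is therefore $O(\sqrt{T^*\ell})$.
- The second sum is $o(rT^*)$ by (S.8).
- By (S.5) and (S.8), the third is at most $Cr\sum_kw_k\|\Psi_j\|\|\phi\|+o(rT^*)$ in absolute value. The products $\|\Psi_j\|\|\phi\|$ are sub-exponential and independent of the $w_k$. Bernstein's inequality gives the bound $O(rT^*)$.
- Call the terms of the fourth sum $\zeta_k$. Replacing $E^{(k)}$ by $-E^{(k)}$ changes the sign of $\zeta_k$, so these terms are independent and symmetric. Given their magnitudes, Hoeffding's inequality bounds the sum by $(6\ell\sum_k\zeta_k^2)^{1/2}$. By (S.5) and (S.8), $\sum_k\zeta_k^2\le C\ell^4rT^*=o(T^*)$.

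By (S.3), $\sqrt{T^*\ell}\le CrT^*$. Hence $\|\hat z\|_\infty\le Cr$, and Lemma 2 completes the proof. ∎

### S3. Proof of Theorem 2

Let $\epsilon$ be the largest power of $1/2$ with $\epsilon^2\le c_0r$, where $c_0\le1$ is a small constant. Put $\delta=\epsilon^2$ and $M=\lfloor p/2\rfloor$. We compare the hypotheses $\beta=\delta e_j$, $j\in[M]$, with the reference hypothesis $\beta=0$. Our priors are independent across sites, so we work at one site until the last step.

**Step 1: the submodel.** Take $\Sigma=I_p$. The last $p-M$ columns of $\Psi$ cycle through the standard basis of $\mathbb R^q$. The first $M$ columns are vectors $u_1,\dots,u_M$ in the unit ball, and $v$ is another vector in that ball. Then $I/(3q)\preceq\Psi\Psi^{\mathrm T}/p\preceq I$.

Under $\beta=0$, take $\phi=v$ and $\sigma^2=1$. Under $\beta=\delta e_j$, take $\phi=v-\delta u_j$ and $\sigma^2=1-\delta^2$. Let $\varphi_\delta(x,y)$ be the density of $n$ independent standard normal pairs with correlation $\delta$. Write $u=u_j$. Given $(H,u,v)$, the density of $(X_j,Y)$ is $\varphi_\delta(x-Hu,y-Hv)$ under hypothesis $j$ and $\varphi_0(x-Hu,y-Hv)$ under the reference. We abbreviate these shifted densities to $\varphi_\delta$ and $\varphi_0$.

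Let $b_1(u)$ be the density proportional to $(1-\|u\|^2)_+^{2d+2}$, and put $b(u,v)=b_1(u)b_1(v)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $(-\infty,1]$ and equals one on $[2,\infty)$. For $0<\theta\le1$, set
$$
b_\theta(u,v)=b(u,v)\,\chi\Big(\frac{1-\|u\|^2}{\sqrt\theta}\Big)\chi\Big(\frac{1-\|v\|^2}{\sqrt\theta}\Big).
$$
This function is smooth and compactly supported. For derivatives of bounded order,
$$
|\partial^\mu b_\theta|\le C\theta^{-|\mu|/2}b,\qquad\int(b-b_\theta)\le C\theta^{d+1}. \tag{S.9}
$$

**Step 2: a decomposition into cubes.** Suppose $d\ge1$. Call a density $f$ on $[0,1)^q$ *$(\rho,R)$-regular* if $\sup f\le R\inf f$ on every dyadic cube of side $\rho$. This property is preserved by mixtures and by passing to smaller dyadic $\rho$. Below, $R$ is always bounded by a constant.

Fix such an $f$ with $\rho\ge\epsilon$. Call a dyadic cube $Q\subseteq[0,1)^{n\times q}$, with center $H_Q$ and side $\rho_Q$, *good* if
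$$
\epsilon\le\rho_Q\le\rho\qquad\text{and}\qquad\varsigma(H_Q)\ge2nq\rho_Q .
$$
As in a Whitney decomposition, the maximal good cubes are disjoint. Put $\theta(H)=\epsilon/\rho_Q$ on a maximal good cube $Q$, and $\theta(H)=1$ outside these cubes. We claim that, for $H\sim f^{\otimes n}$ and $\theta_f=\epsilon/\rho$,
$$
\mathsf P\{\theta(H)\ge x\}\le C(\theta_f/x)^d,\qquad x>0. \tag{S.10}
$$
It suffices to consider $x=\epsilon/y$ with $y\in[\epsilon,\rho)$ dyadic. If $\theta(H)\ge x$, the dyadic cube of side $2y$ containing $H$ is not good, so $\varsigma(H)\le Cy$. Some row then lies within $Cy$ of the span of the others, which has codimension at least $d$.

Condition on the other rows and on the cube of side $\rho$ containing that row. The row has conditional density at most $R\rho^{-q}$, and the relevant part of its cube has volume at most $C\rho^{q-d}y^d$. A union bound over rows proves (S.10).

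Since $\theta(H)\le1$, integrating (S.10) gives, for $a\in\{0,\frac12,1,\dots,d\}$,
$$
\mathsf E\,\theta(H)^{a+1}\le C\theta_f^{\min(a+1/2,\,d)}. \tag{S.11}
$$

**Step 3: cancellation on one cube.** On a maximal good cube $Q$, write $H=H_Q+\rho_QZ$ and $\theta=\epsilon/\rho_Q$. With $H_Q^+=H_Q^{\mathrm T}(H_QH_Q^{\mathrm T})^{-1}$, define
$$
U=H_Q^+(I+\rho_QZH_Q^+)^{-1},\qquad\Gamma=UU^{\mathrm T}.
$$
Then $HU=I$, so $H\Gamma H^{\mathrm T}=I$.

Measure a power series in the entries of $Z$ by the sum of its absolute coefficients. This norm is submultiplicative, and each entry of $\rho_QZH_Q^+$ has norm at most $1/(2n)$. By the Neumann series, each entry of $\Gamma$ has norm at most $C\rho_Q^{-2}$.

The Gaussian identity $\partial_\delta\varphi_\delta=\nabla_x^{\mathrm T}\nabla_y\varphi_\delta$ (Plackett, 1954) becomes $\partial_\delta\varphi_\delta=(\nabla_u^{\mathrm T}\Gamma\nabla_v)\varphi_\delta$ for the shifted density. Expand $\varphi_0$ around $\delta$ to order $L=\bar q+4$, and integrate by parts in $(u,v)$. This gives
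$$
\int b_\theta(\varphi_0-\varphi_\delta)\,du\,dv=\int D\,\varphi_\delta\,du\,dv+O(\delta^{L+1}),\qquad
D=\sum_{l=1}^L\frac{(-\delta)^l}{l!}(\nabla_u^{\mathrm T}\Gamma\nabla_v)^lb_\theta. \tag{S.12}
$$
The error is in $L^1(dx\,dy)$, uniformly in $H$. Now use (S.9), the series for $\Gamma$, and $\delta\rho_Q^{-2}\theta^{-1}=\theta$. We obtain
$$
D=b(u,v)\sum_\alpha c_\alpha(u,v)Z^\alpha,\qquad\sum_\alpha\|c_\alpha\|_\infty\le C\theta,\qquad\int c_\alpha b=0. \tag{S.13}
$$
The last equality holds because $c_\alpha b$ is a linear combination of derivatives of $b_\theta$ of positive order.

Given $H\in Q$, the rows are independent with $(\rho_Q,R)$-regular laws $f_1,\dots,f_n$. The monomial $Z^\alpha$ factors as $\prod_im_i(H_{i,\cdot})$ with $|m_i|\le1$. Write $m_if_i=(2+m_i)f_i-2f_i$, and apply Lemma 3 with $f_0$ uniform on $[0,1)^q$. This gives a finite expansion
$$
\operatorname{Sym}\big(Z^\alpha\,1_Q\,f^{\otimes n}\big)=f^{\otimes n}(Q)\sum_la_{\alpha l}f_{\alpha l}^{\otimes n},\qquad\sum_l|a_{\alpha l}|\le C, \tag{S.14}
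$$
where each $f_{\alpha l}$ is $(\rho_Q,3R)$-regular and at least $f_0/2$.

**Step 4: the priors.** We build a countable tree with levels $0,\dots,2d$. Each node carries a row law $f$, a scale $\rho$, a weight $\pi$ and a tilt $\zeta(u,v)$. The root carries $(f_0,1,1,0)$. A node at a level below $2d$ has one child for each triple $(Q,\alpha,l)$ from Step 3. That child has row law $f_{\alpha l}$, scale $\rho_Q$, and
$$
\text{weight }\ \pi f^{\otimes n}(Q)\,|a_{\alpha l}|\,\|c_\alpha\|_\infty,\qquad\text{tilt }\ \operatorname{sign}(a_{\alpha l})\,c_\alpha/\|c_\alpha\|_\infty .
$$
Children of weight zero are omitted. If $d=0$, the tree is just the root. Row laws at level $h$ are $(\rho,3^h)$-regular, and every tilt satisfies $|\zeta|\le1$ and $\int\zeta b=0$.

Let $V_h(a)$ be the sum of $\pi\theta_f^a$ over level $h$. By (S.11), (S.13) and (S.14), $V_{h+1}(a)\le CV_h(\min(a+\frac12,d))$. Since $V_0(a)=\epsilon^a$,
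$$
V_h(a)\le C\epsilon^{\min(a+h/2,\,d)}. \tag{S.15}
$$
In particular, the total weight lies in $[1,C]$.

Under every hypothesis, draw a node with probability proportional to its weight and use its row law. Under the reference, draw $u_1,\dots,u_M,v$ independently from $b_1$. Under hypothesis $j$, do the same, except that $(u_j,v)$ has density $b(1+\zeta)$. After standardization, every draw is a model in $\mathcal P_{\rm cal}$ with nonrandom loadings.

**Step 5: the divergence.** Let $P_j$ and $P_0$ be the resulting laws of $(H,X_j,Y)$. Define an auxiliary law $\tilde P_j$ as follows. Draw the node, $H$ and $(u,v)$ as under the reference. If the node is at a level below $2d$ and $H$ lies in a good cube, call the draw *corrected* with probability $b_{\theta(H)}(u,v)/b(u,v)$. Generate $(X_j,Y)$ from $\varphi_0$ if the draw is corrected, and from $\varphi_\delta$ otherwise.

Split $P_j$ according to $b(1+\zeta)=b+b\zeta$. The first part is the exchangeable law obtained by never correcting. By (S.13) and (S.14), the children of a node contribute to the second part the symmetrization of
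$$
\pi\sum_Q1_Q(H)f^{\otimes n}(dH)\int D\,\varphi_\delta\,du\,dv,
$$
divided by the total weight. By (S.12), this is the change caused by correcting that node's draws, up to the Taylor error. Therefore
$$
\|P_j-\operatorname{Sym}\tilde P_j\|_{\rm TV}\le C\delta^{L+1}. \tag{S.16}
$$
By (S.9), (S.11) and (S.15), the probability of an uncorrected draw is at most
$$
V_{2d}(0)+C\sum_{h<2d}V_h(d)\le C\epsilon^d .
$$
Also $\mathrm{KL}(\varphi_\delta\|\varphi_0)\le n\delta^2$, and $P_0$ is exchangeable. Convexity of the divergence gives
$$
\mathrm{KL}(\operatorname{Sym}\tilde P_j\,\|\,P_0)\le C\delta^{2+d/2}. \tag{S.17}
$$
Given $H$, the other columns of $X$ are independent of $(X_j,Y)$, and they have the same law under hypothesis $j$ and the reference. Thus (S.16) and (S.17) extend to the complete site data.

**Step 6: conclusion.** By (2.2), the divergences sum over sites to at most $Cc_0^2\log p$. The errors (S.16) sum to at most $CK\delta^{L+1}\to0$. By Fano's inequality, every rule for recovering a uniformly drawn $j\in[M]$ errs with probability at least
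$$
1-\frac{Cc_0^2\log p+\log2}{\log M}-o(1).
$$
This exceeds $1/2$ for small $c_0$. An estimator with $\|\tilde\beta-\beta\|_\infty<\delta/2$ recovers $j$, and $\delta\ge c_0r/4$. ∎

### S4. Proof of Theorem 3

Put $D=\iota^{\mathrm T}H$ and $F(\tau)=\mathsf E\exp(-\tau D\Lambda D^{\mathrm T})$. Let $\hat f$ be the characteristic function of $H_{1,\cdot}\Lambda^{1/2}/\sqrt2$. Since the first two rows of $H$ are i.i.d.,
$$
F(\tau)=(4\pi\tau)^{-q/2}\int|\hat f(x)|^2e^{-\|x\|^2/(4\tau)}\,dx .
$$
Hence $\tau^{q/2}F(\tau)$ is nondecreasing. Jensen's inequality gives $F(1)\ge c$. So for $\tau\ge1$,
$$
F(\tau)\ge c\tau^{-q/2},\qquad-F'(\tau)\le\frac q{2\tau}F(\tau).
$$
Let $w=\exp\{-\tau(D\Lambda D^{\mathrm T}+t)\}$ and $\bar T=\sum_k\mathsf Ew_k$. Because $e^{-\tau t}\ge K^{-1/4}$, we obtain
$$
\bar T\ge K^{3/4-o(1)},\qquad\mathsf E(w\|D\|^2)\le C\,\mathsf Ew/\tau. \tag{S.18}
$$

Write $x_j=\sqrt w\,\iota^{\mathrm T}X_j$ and $y=\sqrt w\,\iota^{\mathrm T}(H\phi+\xi)$. Independence and (S.18) give
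$$
\mathsf E(xx^{\mathrm T})\succeq(\mathsf Ew)I/\kappa,\qquad|\mathsf E(x_jy)|=\big|\mathsf E\{w(D\Psi_j)(D\phi)\}\big|\le C\,\mathsf Ew/\tau .
$$
They also give $\|\mathsf E(xx^{\mathrm T})\|_{\max}\le C\,\mathsf Ew$.

Since $\sqrt w\|D\|\le C$, the variables $x_j$ and $y$ have bounded sub-Gaussian norms. By Bernstein's inequality, with high probability the sums over sites of $w$, $x_jx_l$ and $x_jy$ are all within $C\sqrt{K\ell}=o(\bar T/\tau)$ of their means.

By (S.1), the weight in (3.3) is $w\{1+O(\tau\eta)\}$. Also $\max_k\|\xi^{(k)}\|\le\ell$ with high probability. Using the actual weights therefore changes each sum by $O(\tau\eta\ell^4\bar T)=o(\bar T/\tau)$. Lemma 2 now applies with $\bar\Sigma=\sum_k\mathsf E(xx^{\mathrm T})/\bar T$ and $\|\hat z\|_\infty\le C/\tau$. ∎

### S5. Proof of Theorem 4

Let $J=\lceil2\log_2K\rceil$ and $\epsilon=1/J$. Take $a=1$ for part (i) and $a=(\log K)^{-1/2}$ for part (ii). Put $\delta=c_0a^2\epsilon$ for a small constant $c_0\le1/4$. We test $\beta=0$ against $\beta=\delta e_1$, again with priors that are independent across sites.

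**Step 1: the submodel.** A *state* is a triple $\omega=(h,f,w)$. Here $h\in\{0,\dots,J\}$ is a level, $f$ is a finitely supported row law, and $w=(u,v)\in\mathbb R^{2q}$. Put
$$
t_h=2-h\epsilon,\qquad\tilde t_h=2-a^2h\epsilon .
$$
For $\beta_1\in\{0,\delta\}$, let $P_{\beta_1}(\omega)$ be the law of the site data when $H\sim f^{\otimes n}$, the columns $\Psi_2,\dots,\Psi_p$ are i.i.d. $\mathcal N(0,I_q)$, and
$$
\Psi_1=au,\quad\phi=a(v-\beta_1u),\quad\Sigma=\operatorname{diag}(\tilde t_h,t_h,\dots,t_h),\quad\sigma^2=\tilde t_h(1-\beta_1^2).
$$
Given $H$, the columns $X_2,\dots,X_p$ are i.i.d. $\mathcal N(0,HH^{\mathrm T}+t_hI)$. Independently of them, $(X_1,Y)$ equals $(aHu,aHv)$ plus i.i.d. normal pairs with variances $\tilde t_h$ and correlation $\beta_1$. Denote this conditional law by $\Pi(h,H,w)$ when $\beta_1=0$.

**Step 2: moving noise into the confounders.** Let $h<J$. Since $n\le q$, each $H$ has a partner $H'\in\mathbb R^{n\times q}$ with $H'H'^{\mathrm T}=HH^{\mathrm T}+\epsilon I$. Write $H'^+=H'^{\mathrm T}(H'H'^{\mathrm T})^{-1}$. For $z=(z_1,z_2)\in\mathbb R^{2n}$, define $w'=(u',v')$ by
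$$
u'=H'^+(Hu+\sqrt\epsilon z_1),\qquad v'=H'^+(Hv+\sqrt\epsilon z_2).
$$
The matrix $H'^+[H,\sqrt\epsilon I]$ has operator norm one, so
$$
\|w'\|^2\le\|w\|^2+\|z\|^2. \tag{S.19}
$$
With $\vartheta=c_0\tilde t_h\le2c_0$, we have
$$
HH^{\mathrm T}+t_hI=H'H'^{\mathrm T}+t_{h+1}I,\qquad
\tilde t_h\begin{pmatrix}1&\delta\\\delta&1\end{pmatrix}=\tilde t_{h+1}I+a^2\epsilon\begin{pmatrix}1&\vartheta\\\vartheta&1\end{pmatrix}.
$$
The second identity also holds with $\delta$ and $\vartheta$ both replaced by zero. With $\varphi_\vartheta$ the unshifted density from Section S3, it follows exactly that
$$
P_\delta(\omega)-P_0(\omega)=\sum_Hf^{\otimes n}(H)\int\Pi(h+1,H',w')\,(\varphi_\vartheta-\varphi_0)(z)\,dz .
$$
The left side is exchangeable, so we may symmetrize the right side. Apply Lemma 3 to the point masses at the rows of $H'$, with $f_0$ now uniform on $\{e_1,\dots,e_q\}$. This gives
$$
\operatorname{Sym}\Pi(h+1,H',w')=\sum_Ia_IP_0(h+1,f_I,w').
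$$
We have thus found a signed measure $\nu_\omega$ on states of level $h+1$ such that
$$
P_\delta(\omega)-P_0(\omega)=\int P_0\,d\nu_\omega. \tag{S.20}
$$
Call the set of states with given $(h,f)$ a *fiber*. Every fiber has $\nu_\omega$-mass zero, because $f_I$ does not depend on $z$ and $\int(\varphi_\vartheta-\varphi_0)=0$.

Let $\Phi(w)=\exp(\|w\|^2/8)$. Differentiating $\varphi_\vartheta$ in $\vartheta\le1/2$ shows that $\int e^{\|z\|^2/8}|\varphi_\vartheta-\varphi_0|\,dz\le C\vartheta$. By (S.19), for small $c_0$,
$$
\int\Phi\,d|\nu_\omega|\le Cc_0\Phi(w)\le\Phi(w)/4. \tag{S.21}
$$

**Step 3: the priors.** Let $\pi_0$ be the unit mass at $(0,f_0,0)$. For $h<J$, define
$$
\nu_{h+1}=\int\nu_\omega\,\pi_h(d\omega),\qquad\pi_{h+1}=|\nu_{h+1}|+\mu_{h+1},
$$
where $\mu_{h+1}$ is the image of $\Phi\,|\nu_{h+1}|$ under the map that sets $w=0$. By (S.21),
$$
\int\Phi\,d\pi_{h+1}=2\int\Phi\,d|\nu_{h+1}|\le\tfrac12\int\Phi\,d\pi_h .
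$$
Hence $\pi_J$ has mass at most $2^{-J}\le K^{-2}$.

Put $\pi=\sum_{h=0}^J\pi_h$ and $\pi'=\pi+\sum_{h=1}^J\nu_h$. Both measures are nonnegative. They give the same mass to every fiber, and their total mass is at least one. By (S.20),
$$
\int P_\delta\,d\pi-\int P_0\,d\pi'=\int(P_\delta-P_0)\,d\pi_J .
$$
Use the normalized $\pi$ as the prior under $\beta=\delta e_1$, and the normalized $\pi'$ under $\beta=0$. The total variation distance is then at most $K^{-2}$ at one site, and at most $1/K$ for the complete data.

**Step 4: membership in the classes.** Every row law that occurs is at least $f_0/2$. Since $\|H'_{i,\cdot}\|^2=\|H_{i,\cdot}\|^2+\epsilon$, its atoms have squared norm at most $1+h\epsilon\le2$. The standardization of Section S1 therefore applies.

For a fiber $\mathcal F$ at level $h\ge1$, put $x=\int_{\mathcal F}\Phi\,d|\nu_h|$. Then
$$
\pi(\mathcal F)=\pi'(\mathcal F)\ge x,\qquad\int_{\mathcal F}\Phi\,d\pi=2x,\qquad\int_{\mathcal F}\Phi\,d\pi'\le3x .
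$$
So under both priors,
$$
\mathsf E\{\exp(\|w\|^2/8)\mid h,f\}\le3. \tag{S.22}
$$

For part (i), condition on $(h,f)$ at every site. The loadings are then independent of $(H,E,\xi)$, and they are uniformly sub-Gaussian by (S.22). Gaussian concentration shows that Assumption 2 holds after standardization, with $\Lambda=S_f$. Both priors are thus mixtures of members of $\mathcal P$.

For part (ii), condition also on all loadings. By (S.22) and a union bound, $\|w\|^2\le16\log K$ at all sites with prior probability at least $1-3/K$. On that event, $\|\Psi_1\|$ and $\|\phi\|$ are bounded. With prior probability tending to one, the Gaussian columns satisfy the remaining requirements of (ii) at all sites.

In both cases, Le Cam's bound shows that every estimator has $|\tilde\beta_1-\beta_1|\ge\delta/2$ with probability at least $1/2-o(1)$ under some member of the class. Finally, $\delta\asymp a^2/\log K$. ∎

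### S6. Proof of Corollary 1

For sufficiency, threshold the coordinates of $\hat\beta$ at the error bound of Theorem 1 or Theorem 3. For necessity, the hypotheses in Sections S3 and S5 have different supports, and their nonzero coefficients equal $\delta$. A uniformly consistent selection rule would distinguish them, which was shown to be impossible. ∎
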